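# THE LARGEST LAPLACE TRANSFORM UNDER BOUNDED SECOND DIFFERENCES

Claude

*Autonomous unpublished manuscript*

# LA PLUS GRANDE TRANSFORMÉE DE LAPLACE À DIFFÉRENCES SECONDES BORNÉES

ABSTRACT. – Consider the functions of $N$ independent random variables whose mixed second differences and averaged first differences obey prescribed bounds. We ask which of them, once centred, has the largest Laplace transform. For two-valued variables the answer is exact, for every $N$, every product distribution and every temperature: it is the ferromagnetic quadratic polynomial whose coefficients are the prescribed bounds. An analogue for smooth functions of Gaussian variables follows, whereas the analogue for third differences is false. For bounded functions on arbitrary product spaces, we dominate the Laplace transform by that of a Gaussian chaos of order two plus an independent Gaussian term. This term is needed as soon as the variables may take three values, and its coefficient is optimal.

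*MSC:* 60E15; 82B20; 94A17

*Keywords:* Concentration of product measures; Second differences; Ising model; Gaussian chaos; Pinsker inequality

RÉSUMÉ. – Parmi les fonctions centrées de variables indépendantes dont les différences secondes mixtes et les différences premières moyennes vérifient des bornes données, laquelle a la plus grande transformée de Laplace ? Pour des variables à deux valeurs, c'est le polynôme quadratique ferromagnétique ayant ces bornes pour coefficients. Nous en déduisons un analogue gaussien. Pour des fonctions bornées sur un espace produit quelconque, nous obtenons une domination par un chaos gaussien d'ordre deux augmenté d'un terme gaussien indépendant, dont le coefficient est optimal.

## Introduction

The bounded differences inequality [9,16] comes with an extremal function. If $X_1,\dots,X_N$ are independent fair bits, and if changing $X_i$ changes $f$ by at most $B_i$, then the Laplace transform of

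$$Z=f(X_1,\dots,X_N)-\mathbb E f(X_1,\dots,X_N)$$

is at most that of the linear function $\sum_i B_i(X_i-1/2)$.

Catoni [3] added a second family of constants $C_{i,j}$, which bound the mixed second differences of $f$. He used them to show that $\log\mathbb E\exp(\lambda Z)$ is close to $\lambda^2\mathbb V(Z)/2$. We ask whether these constants also come with an extremal function: *given the $C_{i,j}$ and bounds on the averaged first differences, how large can the Laplace transform be?*

The example

$$f=\frac1N\Big(\sum_{i=1}^N(2X_i-1)\Big)^2$$

shows why the first differences should be averaged. They can be of order one, and thus allow fluctuations of order $\sqrt N$. Their averages vanish, however, and the true fluctuations, of order one, are governed by $C_{i,j}=8/N$.

Concentration of second order has been studied extensively since [3]. Adamczak and Wolff [1], Götze and Sambale [7], and Götze, Sambale and Sinulis [8] prove inequalities of Hanson–Wright type for general functions. Maurer [15] proves one of Bernstein type. These results involve quantities which may be smaller than ours, so they are not consequences of what follows, but they do not identify the worst case. For quadratic forms in suitably normalised sub-Gaussian variables, optimal constants were recently found by Skórski [18]. We know of no earlier solution of the extremal problem for functions of arbitrary degree.

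We will show that for two-valued variables the worst case is a ferromagnetic Ising model. When $f$ is itself quadratic, this follows by expanding the exponential. In general that method fails, because the moments of $Z$ are not dominated (Remark 1.2). Our proof squares the Laplace transform, using duplicate variables as in Ginibre [6] and Lebowitz [12]. This shows that the best constant $R$ in the comparison satisfies $R^2\leqslant R$, and it then suffices to know that $R$ is finite. Doubling arguments of this kind were used to prove Gaussian extremality by Lieb [13] and by Geng and Nair [5].

For general variables we use a different argument. It combines Marton's entropy approach [14] with the successive conditioning used in correlation rounding [10,17] and, in continuous time, by Eldan [4].

The first section treats two-valued variables, the second Gaussian variables, and the third arbitrary product spaces.

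## 1. Functionals of two-valued variables

Let $X=(X_1,\dots,X_N)$ be the canonical process on a product of probability spaces $\bigotimes_{i=1}^N(\mathfrak X_i,\mathfrak B_i,\mu_i)$, and let $\mathbb P=\bigotimes_i\mu_i$. Let $f$ be bounded and measurable, and put $Z=f(X)-\mathbb Ef(X)$. As in [3], write

$$\Delta_if(x,y_i)=f(x)-f(x_1^{i-1},y_i,x_{i+1}^N).$$

Let $f_i(x_i)$ be the integral of $f$ with respect to all the coordinates but the $i$th.

We are given a nonnegative vector $b$ and a symmetric matrix $C$ with nonnegative entries and zero diagonal. We assume that, for all values of the arguments,

$$\Delta_i\Delta_jf(x,y_j,y_i)\leqslant C_{i,j},\qquad i\neq j,\tag{1}$$

$$f_i(x_i)-f_i(y_i)\leqslant b_i.\tag{2}$$

Exchanging $x_i$ and $y_i$ shows that both bounds hold in absolute value. Condition (2) is weaker than the uniform bound $\Delta_if\leqslant b_i$, which we do not assume.

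In this section $\mathfrak X_i=\{0,1\}$ and $p_i=\mathbb P(X_i=1)$. Discarding constant variables and relabelling the two values if necessary, we take $0<p_i\leqslant1/2$. Put

$$Q(u)=\sum_{i=1}^Nb_iu_i+\sum_{i<j}C_{i,j}u_iu_j,\qquad u\in\mathbb R^N.$$

The functions $x\mapsto\pm Q(x-p)$ are centred and satisfy (1) and (2).

**THEOREM 1.1.** – *Let the $X_i$ be independent Bernoulli variables with parameters $0<p_i\leqslant1/2$, and let $f$ satisfy (1) and (2). For any real $\lambda$,*

$$\mathbb E\exp(\lambda Z)\leqslant\mathbb E\exp\big(|\lambda|\,Q(X-p)\big).$$

*The bound is attained by one of the functions $\pm Q(x-p)$. If equality holds for some $\lambda\neq0$, then $f$ is a polynomial of degree at most two.*

With the normalisation of [3], the worst case is the Curie–Weiss model.

**COROLLARY 1.1.** – *Let $p_i=1/2$, $b_i=B/\sqrt N$ and $C_{i,j}=c/N^{3/2-\zeta}$ for $i\neq j$. For $\lambda\geqslant0$, the maximum of $\mathbb E\exp(\lambda Z)$ under (1) and (2) is*

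$$2^{-N}\sum_{k=0}^N\binom Nk\exp\left(\frac{\lambda B(2k-N)}{2\sqrt N}+\frac{\lambda c\,[(2k-N)^2-N]}{8N^{3/2-\zeta}}\right).$$

*Remark* 1.1. – When $p_i=1/2$, the right-hand side of the theorem is the normalised partition function of the Ising model with couplings $|\lambda|C_{i,j}/4$ and fields $|\lambda|b_i/2$. The theorem says that many-body interactions of any order cannot produce a larger one under (1) and (2). No smallness is required, so this remains true at low temperature.

*Remark* 1.2. – Moments are not dominated. Let $\epsilon_i=2X_i-1$ be symmetric signs and, for $\eta>0$, let

$$f=\epsilon_1\epsilon_2+\epsilon_3\epsilon_4+\eta\,\epsilon_1\epsilon_2\epsilon_3\epsilon_4.$$

The smallest admissible constants give

$$Q=(1+\eta)(\epsilon_1\epsilon_2+\epsilon_3\epsilon_4)+\eta(\epsilon_1+\epsilon_2)(\epsilon_3+\epsilon_4).$$

For small $\eta$ we have $\mathbb E(f^3)=6\eta>24\eta^2(1+\eta)=\mathbb E(Q^3)$.

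*Remark* 1.3. – The theorem does not extend to third differences. For the same $f$, the natural cubic majorant keeps the terms of degree at most two and takes the bounds on the third derivatives as cubic coefficients. It is

$$\epsilon_1\epsilon_2+\epsilon_3\epsilon_4+\eta\sum_{i<j<k}\epsilon_i\epsilon_j\epsilon_k.$$

The expectation of its exponential is even in $\eta$, hence equal to $\cosh^2(1)+O(\eta^2)$. For small $\eta>0$ this is less than

$$\mathbb E\exp(f)=\cosh^2(1)\cosh(\eta)+\sinh^2(1)\sinh(\eta).$$

*Proof of Theorem* 1.1. – We identify a function on the vertices of a box with its multi-affine extension $F$. The value of $F$ at a point $u$ of the box is its expectation at a random vertex with independent coordinates and mean $u$. The same holds for the derivatives of $F$. Hence a bound on $|\partial_s\partial_tF|$ at the vertices holds throughout the box. As $\partial_s^2F=0$, Taylor's formula reads

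$$F(u)=F(0)+\sum_s\partial_sF(0)u_s+\int_0^12(1-\theta)\sum_{\{s,t\}}\partial_s\partial_tF(\theta u)\,u_su_t\,d\theta,\tag{3}$$

where $\{s,t\}$ runs over the unordered pairs of distinct indices.

We begin with even functions of independent symmetric signs $(\epsilon_s)_{s\in S}$, where $S$ is finite. Given nonnegative symmetric coefficients $\gamma_{s,t}$, put

$$W_\gamma(A)=\mathbb E\exp\Big(\sum_{\{s,t\}\subset A}\gamma_{s,t}\epsilon_s\epsilon_t\Big),\qquad A\subset S.$$

**LEMMA 1.1.** – *Let $G:\{-1,1\}^S\to\mathbb R$ satisfy $G(-\epsilon)=G(\epsilon)$ and $|\partial_s\partial_tG|\leqslant\gamma_{s,t}$ for $s\neq t$. Then*

$$\mathbb E\exp\big(G(\epsilon)-G(0)\big)\leqslant W_\gamma(S).$$

*If equality holds, then $|\partial_s\partial_tG(0)|=\gamma_{s,t}$ for all $s\neq t$.*

*Proof.* – We may assume that $G(0)=0$. We argue by induction on $|S|$. The case $|S|\leqslant1$ is trivial, since $G$ is then constant.

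Let $R_S\geqslant1$ be the supremum of $\mathbb E\exp(G)/W_\gamma(S)$ over all admissible pairs $(G,\gamma)$. Since $G$ is even, $\nabla G(0)=0$, and (3) gives $G\leqslant\sum_{\{s,t\}}\gamma_{s,t}$. On the other hand $W_\gamma(S)\geqslant2^{-|S|}\exp(\sum_{\{s,t\}}\gamma_{s,t})$. Thus $R_S\leqslant2^{|S|}$.

Take two independent configurations and condition on the set $A$ where they differ. This gives

$$\big[\mathbb E\exp(G)\big]^2=2^{-|S|}\sum_{A\subset S}\mathbb E\exp(G_A),\qquad G_A(\epsilon)=G(\epsilon_A,\epsilon_{S\setminus A})+G(-\epsilon_A,\epsilon_{S\setminus A}).\tag{4}$$

If $G=\sum\gamma_{s,t}\epsilon_s\epsilon_t$, the pairs joining $A$ to its complement cancel in $G_A$. Therefore

$$W_\gamma(S)^2=2^{-|S|}\sum_{A\subset S}W_{2\gamma}(A)\,W_{2\gamma}(S\setminus A).\tag{5}$$

Let $G$ be general again, and let $A$ be neither $\emptyset$ nor $S$. For fixed $\epsilon_{S\setminus A}$, the function $G_A$ is even in $\epsilon_A$. Its second derivatives are bounded by $2\gamma$, and its mean is $2G(0,\epsilon_{S\setminus A})$. This mean is in turn an even, centred function of $\epsilon_{S\setminus A}$, with second derivatives bounded by $2\gamma$. Two applications of the induction hypothesis give

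$$\mathbb E\exp(G_A)\leqslant W_{2\gamma}(A)\,\mathbb E\exp\big(2G(0,\epsilon_{S\setminus A})\big)\leqslant W_{2\gamma}(A)\,W_{2\gamma}(S\setminus A).$$

If $A$ is $\emptyset$ or $S$, then $G_A=2G$, and $\mathbb E\exp(G_A)\leqslant R_SW_{2\gamma}(S)$. Comparing (4) with (5), we get $[\mathbb E\exp(G)]^2\leqslant R_SW_\gamma(S)^2$. Hence $R_S^2\leqslant R_S$, and $R_S=1$ because it is finite.

Each term of (4) is now bounded by the corresponding term of (5). So equality for $(G,\gamma)$ implies equality for $(2G,2\gamma)$, and hence for $(2^kG,2^k\gamma)$ for every $k$. Letting $k\to\infty$, we obtain $\max G=\sum_{\{s,t\}}\gamma_{s,t}$. At a maximising vertex $\epsilon$, formula (3) forces $\partial_s\partial_tG(\theta\epsilon)\epsilon_s\epsilon_t=\gamma_{s,t}$ for all $\theta\in[0,1]$. Take $\theta=0$. $\square$

We return to the theorem. Replacing $f$ by $\lambda f$ and $(b,C)$ by $|\lambda|(b,C)$, we may take $\lambda=1$. Let $F$ be the multi-affine polynomial such that $F(X-p)=Z$. Then

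$$F(0)=0,\qquad|\partial_iF(0)|\leqslant b_i,\qquad|\partial_i\partial_jF|\leqslant C_{i,j}\ \text{ on }\ \prod_k[-p_k,1-p_k].$$

When biased bits are duplicated, their half-sums are no longer two-valued. We therefore enlarge the problem to a family which is stable under duplication.

Let $n\geqslant1$ and $D\subset\{1,\dots,N\}\times\{1,\dots,n\}$. Consider independent variables $\xi_s$, indexed by $s=(i,a)$. For $s\in D$, let $\xi_s$ be the constant $1/2-p_i$. For $s\notin D$, let $\xi_s$ be distributed as $X_i-p_i$. Put

$$U_i^{n,D}=\frac1n\sum_{a=1}^n\xi_{i,a},\qquad R=\sup_{n,D}\frac{\mathbb E\exp\big(nF(U^{n,D})\big)}{\mathbb E\exp\big(nQ(U^{n,D})\big)}.$$

The inequality to be proved is the case $n=1$, $D=\emptyset$ of the statement $R\leqslant1$.

**LEMMA 1.2.** – $R\leqslant2^N$.

*Proof.* – Write $U=U^{n,D}$. As $p_i\leqslant1/2$, we have $1/2-p_i\geqslant0$ and

$$\mathbb E\big[(X_i-p_i)^k\big]=p_i(1-p_i)\big[(1-p_i)^{k-1}-(-p_i)^{k-1}\big]\geqslant0,\qquad k\geqslant1.$$

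So the independent variables $U_i$ have nonnegative moments. The power series of $\exp(nQ)$ has nonnegative coefficients. For any $\sigma\in\{-1,1\}^N$, it follows that

$$\mathbb E\exp\big(nQ(\sigma_1U_1,\dots,\sigma_NU_N)\big)\leqslant\mathbb E\exp\big(nQ(U)\big).$$

By (3), $F(U)\leqslant Q(|U_1|,\dots,|U_N|)$. Thus $\exp(nF(U))$ is at most the sum over $\sigma$ of the $2^N$ exponentials above. $\square$

**LEMMA 1.3.** – $R^2\leqslant R$.

*Proof.* – Fix $n$ and $D$. Let $\xi'$ be an independent copy of $\xi$, and let $U$ and $U'$ be the corresponding averages. Put

$$M=\frac{U+U'}2,\qquad V=\frac{U-U'}2,\qquad A=\{s:\xi_s\neq\xi'_s\}.$$

Let $\mathfrak G$ be the sigma algebra generated by the sums $\xi_s+\xi'_s$. Both $M$ and $A$ are $\mathfrak G$-measurable. Given $\mathfrak G$, the variables $\epsilon_s=\xi_s-\xi'_s$, $s\in A$, are independent symmetric signs, and

$$V_i=\frac1{2n}\sum_{a:\,(i,a)\in A}\epsilon_{i,a}.$$

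The function $G(\epsilon)=nF(M+V)+nF(M-V)$ is multi-affine and even, and $G(0)=2nF(M)$. For distinct $s=(i,a)$ and $t=(j,a')$ in $A$,

$$|\partial_s\partial_tG|=\frac1{4n}\big|\partial_i\partial_jF(M+V)+\partial_i\partial_jF(M-V)\big|\leqslant\frac{C_{i,j}}{2n}\stackrel{\text{def}}=\gamma_{s,t}.$$

Lemma 1.1 gives

$$\mathbb E\big[\exp\big(nF(U)+nF(U')\big)\mid\mathfrak G\big]\leqslant\exp\big(2nF(M)\big)\,W_\gamma(A).\tag{6}$$

When $F$ is replaced by $Q$, this is an equality, because then $G=2nQ(M)+\sum\gamma_{s,t}\epsilon_s\epsilon_t$.

Next, expand $W_\gamma(A)$ over the sets $E$ of pairs contained in $A$:

$$W_\gamma(A)=\sum_E\mathbb E\prod_{\{s,t\}\in E}\big[\cosh(\gamma_{s,t})-1+\epsilon_s\epsilon_t\sinh(\gamma_{s,t})\big].$$

Each term is nonnegative and depends on $E$ only. Grouping the terms according to the union $H$ of the pairs in $E$, we get $W_\gamma(A)=\sum_{H\subset A}w_H$, where $w_H\geqslant0$ does not depend on $A$. Taking expectations in (6) yields

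$$\big[\mathbb E\exp(nF(U))\big]^2\leqslant\sum_{H:\,H\cap D=\emptyset}w_H\,\mathbb P(H\subset A)\,\mathbb E\big[\exp(2nF(M))\mid H\subset A\big],\tag{7}$$

again with equality for $Q$.

On the event $\{H\subset A\}$, we have $\xi_s+\xi'_s=2(1/2-p_i)$ for each $s=(i,a)\in H$. The pairs $(\xi_s,\xi'_s)$ with $s\notin H$ are independent of this event. So the conditional distribution of $M$ is that of $U^{2n,D'}$, where

$$D'=\{(i,a),\,(i,n+a):(i,a)\in D\cup H\}.$$

By the definition of $R$, each term on the right of (7) is at most $R$ times the same term for $Q$. Hence $[\mathbb E\exp(nF(U))]^2\leqslant R\,[\mathbb E\exp(nQ(U))]^2$. It remains to take the supremum over $n$ and $D$. $\square$

The last two lemmas show that $R\leqslant1$, which is the announced inequality.

Suppose that it is an equality. Then, for $n=1$ and $D=\emptyset$, inequality (6) is almost surely an equality. In particular it is one on the event $A=\{1,\dots,N\}\times\{1\}$, which has positive probability. On this event $M$ is the centre of the box, and Lemma 1.1 gives $|\partial_i\partial_jF(M)|=C_{i,j}$. But $\partial_i\partial_jF(M)$ is the average of the values of $\partial_i\partial_jF$ at the vertices, and these all lie in $[-C_{i,j},C_{i,j}]$. So each $\partial_i\partial_jF$ is constant, and $f$ has degree at most two.

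The corollary is obtained by writing $Q(X-p)$ in terms of $\sum_iX_i$. $\square$

## 2. Extension to Gaussian variables

Let $g$ be a standard Gaussian vector in $\mathbb R^N$. We denote transposition by a prime and the operator norm by $\|\cdot\|$. For a vector $h$ and a symmetric matrix $K$ with $\|K\|<1$, put

$$\begin{aligned}L(h,K)&=\log\mathbb E\exp\Big(h'g+\tfrac12\big(g'Kg-\operatorname{Tr}K\big)\Big)\\&=\tfrac12h'(I-K)^{-1}h-\tfrac12\log\det(I-K)-\tfrac12\operatorname{Tr}K.\end{aligned}$$

**THEOREM 2.1.** – *Let $f:\mathbb R^N\to\mathbb R$ be twice continuously differentiable. Assume that $|\partial_i\partial_jf|\leqslant K_{i,j}$ for all $i$ and $j$, including $i=j$, where $K$ is symmetric, and that $|\mathbb E\,\partial_if(g)|\leqslant h_i$. If $|\lambda|\,\|K\|<1$, then*

$$\log\mathbb E\exp\big(\lambda[f(g)-\mathbb Ef(g)]\big)\leqslant L(|\lambda|h,|\lambda|K).$$

*For $\lambda\geqslant0$, equality holds when $f(x)=h'x+x'Kx/2$.*

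*Proof.* – We may take $\lambda=1$. Let $Y^n_i=n^{-1/2}\sum_{a=1}^n\epsilon_{i,a}$, where the $\epsilon_{i,a}$ are independent symmetric signs. The odd moments of $Y_i^n$ vanish, and its even moments are at most those of $g_i$. As $h$ and $K$ have nonnegative entries, expanding the exponential gives

$$\log\mathbb E\exp\Big(h'Y^n+\tfrac12\big((Y^n)'KY^n-\operatorname{Tr}K\big)\Big)\leqslant L(h,K).\tag{8}$$

Consider $f(Y^n)$ as a function of $Nn$ fair bits. Its second difference with respect to two distinct indices $(i,a)$ and $(j,a')$ is at most $4K_{i,j}/n$. Its averaged first difference with respect to $(i,a)$ is

$$\frac2{\sqrt n}\Big(\mathbb E\,\partial_if(Y^n)+O(n^{-1/2})\Big),$$

because $\nabla f$ is Lipschitz. By the central limit theorem and uniform integrability, its absolute value is at most $2h_i^n/\sqrt n$ for some nonnegative vectors $h^n\to h$.

With these constants, the extremal polynomial of Theorem 1.1 is the exponent in (8), with $h^n$ in place of $h$. Therefore

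$$\log\mathbb E\exp\big(f(Y^n)-\mathbb Ef(Y^n)\big)\leqslant L(h^n,K).$$

Since $f$ grows at most quadratically, $\mathbb Ef(Y^n)\to\mathbb Ef(g)$. Fatou's lemma concludes the proof. $\square$

*Remark* 2.1. – By Fatou's lemma again, the left-hand side of (8) converges to $L(h,K)$ when $\|K\|<1$. It tends to $+\infty$ when $\|K\|\geqslant1$, since $\|K\|$ is the largest eigenvalue of a symmetric matrix with nonnegative entries.

This gives the limit of the worst case at the exponent $\zeta=1/2$, which is critical for the central limit theorem in [3]. Put $\beta=\lambda c/4$. The maximum in Corollary 1.1 converges to

$$(1-\beta)^{-1/2}\exp\Big(\frac{\lambda^2B^2}{8(1-\beta)}-\frac\beta2\Big)$$

if $\beta<1$, and to $+\infty$ otherwise.

## 3. Generalisation to arbitrary product spaces

We return to the general setting of (1) and (2). Let $m\in\{2,3,\dots,\infty\}$ be an upper bound on the cardinalities of the spaces $\mathfrak X_i$. The value $m=\infty$ means that there is no restriction.

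Hoeffding's lemma reaches its constant on two-valued variables, so one might expect $L(\lambda b/2,\lambda C/4)$ to be an upper bound for every $m$. This is false, but a single correction term is enough. Put

$$\kappa_m=\frac1{96}\Big(1-\frac4{m^2}\Big).$$

**THEOREM 3.1.** – *Let $f$ be a bounded measurable function of independent variables taking at most $m$ values each, and let it satisfy (1) and (2). If $|\lambda|\,\|C\|<4$, then*

$$\log\mathbb E\exp(\lambda Z)\leqslant L\Big(\frac{|\lambda|b}2,\frac{|\lambda|C}4\Big)+\kappa_m\lambda^2\sum_{i<j}C_{i,j}^2.$$

**COROLLARY 3.1.** – *Under the same hypotheses, let*

$$v=\frac14\sum_{i=1}^Nb_i^2+\frac1{12}\Big(1-\frac1{m^2}\Big)\sum_{i<j}C_{i,j}^2.$$

*Then $\mathbb V(Z)\leqslant v$ and, for any $x>0$,*

$$\mathbb P\Big(Z>\sqrt{2vx}+\frac{\|C\|}4\,x\Big)\leqslant\exp(-x).$$

*The same bound holds for $-Z$.*

*Remark* 3.1. – The constants $\kappa_m$ and $(1-m^{-2})/12$ are optimal for every $m$. Let the $X_i$ be uniform on $\{0,1/m,\dots,(m-1)/m\}$, or on $[0,1)$ if $m=\infty$. Take

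$$f(X)=\sum_{i<j}C_{i,j}\{X_j-X_i\},$$

where $\{y-x\}=y-x+\mathbf 1(y<x)$ is the fractional part. The second differences of $\mathbf 1(y<x)$ lie in $\{-1,0,1\}$, so (1) holds. Given either of its arguments, $\{X_j-X_i\}$ is uniform. Hence (2) holds with $b=0$, the terms of $f$ are uncorrelated, and $\mathbb V(Z)=v$. The two sides of the theorem therefore agree to second order in $\lambda$.

*Remark* 3.2. – The Gaussian chaos term is asymptotically attained. Replace each index $i$ by $n$ fair bits, with constants $b_i/\sqrt n$ and $C_{i,j}/n$. This changes neither $L$, nor $\|C\|$, nor $\sum C_{i,j}^2$. By Remark 2.1, for $\lambda\geqslant0$ the log-Laplace transform of $Q$ converges to $L(\lambda b/2,\lambda C/4)$ if $\lambda\|C\|<4$, and to $+\infty$ otherwise. So the range of $\lambda$ in the theorem is optimal.

The factor $1/4$ in front of $\|C\|x$ in the corollary is optimal too. A smaller one would pass to the limit, and would give the limiting chaos a finite Laplace transform at $4/\|C\|$. For comparison, under (1), the bound of [8, Theorem 1] guarantees the exponential rate $1/(868\|C\|)$ in the far tail, against $4/\|C\|$ here.

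*Proof of Theorem* 3.1. – Let $\mathcal K$ denote the Kullback–Leibler divergence, and let $\|\rho-\pi\|_{\rm var}=\frac12|\rho-\pi|(\Omega)$ be the variation distance between two probability measures on a space $\Omega$. First differences are dual to this distance. Second differences will be handled with

$$w(\rho,\pi)=\tfrac12\,\|\rho\otimes\pi-\pi\otimes\rho\|_{\rm var}.$$

**LEMMA 3.1.** – *Let $\varphi(x,y)$ be bounded and measurable, with second differences bounded by $c$. Let $\alpha$ be a probability measure and $\rho^x$ a Markov kernel. Put $\pi=\int\rho^x\alpha(dx)$, and assume that $\rho^x\ll\pi$. Then*

$$\int(\rho^x-\pi)\big[\varphi(x,\cdot)\big]\,\alpha(dx)\leqslant c\int w(\rho^x,\pi)\,\alpha(dx).$$

*Proof.* – The oscillation of $x\mapsto\varphi(x,y)-\varphi(x,y')$ is at most $c$. Let $a(y,y')$ be the half-sum of its essential supremum and essential infimum under $\alpha$. The function $a$ is bounded, measurable and antisymmetric. So is

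$$e_x(y,y')=\varphi(x,y)-\varphi(x,y')-a(y,y'),$$

and $|e_x|\leqslant c/2$ almost everywhere for $\alpha\otimes\pi\otimes\pi$. We have

$$(\rho^x-\pi)[\varphi(x,\cdot)]=(\rho^x\otimes\pi)(a)+(\rho^x\otimes\pi)(e_x).$$

The first term integrates in $x$ to $(\pi\otimes\pi)(a)=0$. The second equals $\frac12(\rho^x\otimes\pi-\pi\otimes\rho^x)(e_x)$, which is at most $c\,w(\rho^x,\pi)$ for $\alpha$-almost every $x$. $\square$

The next lemma is a Pinsker inequality for the two distances jointly.

**LEMMA 3.2.** – *Let $\rho\ll\pi$ be probability measures on a space with at most $m$ points. Let $c\geqslant0$ and $s=\max\{2\|\rho-\pi\|_{\rm var},\,c/4\}$. Then*

$$c\,w(\rho,\pi)-\mathcal K(\rho,\pi)\leqslant\frac{cs}4-\frac{s^2}2+\kappa_mc^2.$$

*Proof.* – Put $\sigma=(2\pi+\rho)/3$ and $\phi=d(\rho-\pi)/d\sigma$. Then $2\|\rho-\pi\|_{\rm var}=\sigma(|\phi|)$. The elementary inequality

$$y\log y-y+1\geqslant\frac{3(y-1)^2}{2(y+2)},\qquad y\geqslant0,$$

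which underlies the usual proof of Pinsker's inequality [19, Lemma 2.5], gives $\mathcal K(\rho,\pi)\geqslant\sigma(\phi^2)/2$.

Since $\rho\otimes\pi-\pi\otimes\rho=(\rho-\pi)\otimes\sigma-\sigma\otimes(\rho-\pi)$, we also have

$$w(\rho,\pi)=\frac14\iint|\phi(y)-\phi(y')|\,\sigma(dy)\sigma(dy')=\sigma(\phi u),$$

where

$$u(y)=\frac12\int\operatorname{sgn}\big(\phi(y)-\phi(y')\big)\,\sigma(dy')$$

is the centred mid-rank of $\phi(y)$.

Represent the distribution of $\phi$ under $\sigma$ as that of $\psi(T)$, with $\psi$ nondecreasing and $T$ uniform on $(-1/2,1/2)$. Then $u$ is distributed as $\mathbb E[T\mid\psi(T)]$. (This comparison with the uniform law is in the spirit of Landau's condition on tournament scores [11].) If $a_1,a_2,\dots$ are the masses of the atoms of $\psi(T)$, it follows that

$$\sigma(|u|)\leqslant\frac14,\qquad\sigma(u^2)=\frac1{12}\Big(1-\sum_\ell a_\ell^3\Big)\leqslant\frac1{12}\Big(1-\frac1{m^2}\Big)=\frac1{16}+2\kappa_m.$$

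Let $\beta=s-c/4\geqslant0$. Either $\beta=0$ or $s=\sigma(|\phi|)$, so that $\beta s=\beta\sigma(|\phi|)$ in both cases. Thus

$$\begin{aligned}c\,w(\rho,\pi)+\beta s-\mathcal K(\rho,\pi)&\leqslant\sigma\Big(|\phi|\,(c|u|+\beta)-\frac{\phi^2}2\Big)\leqslant\frac12\,\sigma\big((c|u|+\beta)^2\big)\\&\leqslant\frac12\Big(\beta+\frac c4\Big)^2+\kappa_mc^2=\frac{s^2}2+\kappa_mc^2.\end{aligned}$$

Subtracting $\beta s=s^2-cs/4$ gives the result. $\square$

We also need a Taylor formula for product measures. Let $\varphi$ be a bounded measurable function satisfying (1). Let $\rho_j$ and $\pi_j$ be probability measures, and put $d_j=\|\rho_j-\pi_j\|_{\rm var}$. Let $\varphi_j$ be the integral of $\varphi$ with respect to all the $\pi_i$, $i\neq j$. Then

$$\Big(\bigotimes_j\rho_j\Big)(\varphi)-\Big(\bigotimes_j\pi_j\Big)(\varphi)\leqslant\sum_j(\rho_j-\pi_j)(\varphi_j)+\sum_{i<j}C_{i,j}d_id_j.\tag{9}$$

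Indeed, telescope the difference of the two products twice. What remains after the first sum is one term for each $i<j$, in which $\varphi$ is integrated against $\rho_i-\pi_i$, against $\rho_j-\pi_j$, and against probability measures in the other coordinates. Each $\rho_j-\pi_j$ is $d_j$ times a difference of two probability measures, so (1) bounds this term by $C_{i,j}d_id_j$.

We can now take $\lambda=1$ and put $K=C/4$, so that $\|K\|<1$. Let $\nu$ be the Gibbs measure with density $\exp(f)/\mathbb E\exp(f)$ with respect to $\mathbb P$. Then

$$\log\mathbb E\exp(Z)=\nu(f)-\mathbb P(f)-\mathcal K(\nu,\mathbb P).$$

For $0\leqslant k<j$, let $\nu_j^k$ be the conditional distribution of $X_j$ given $X_1^k$ under $\nu$. Its density $q_j^k$ with respect to $\mu_j$ is a ratio of integrals of $\exp(f)$. It is therefore jointly measurable and bounded away from zero and infinity. Put

$$\Pi^k=\delta_{X_1^k}\otimes\bigotimes_{j>k}\nu_j^k,$$

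so that $\Pi^N(f)=f(X)$. We have

$$\log\frac{d\nu}{d\mathbb P}(X)=\sum_j\log q_j^{j-1}(X_j)=\sum_j\log q_j^0(X_j)+\sum_{1\leqslant k<j}\log\frac{q_j^k}{q_j^{k-1}}(X_j).$$

Integrating with respect to $\nu$, we obtain

$$\log\mathbb E\exp(Z)=T_0+\sum_{k=1}^N\nu(T_k),\tag{10}$$

where

$$\begin{aligned}T_0&=\Pi^0(f)-\mathbb P(f)-\sum_j\mathcal K(\nu_j^0,\mu_j),\\T_k&=\Pi^k(f)-\Pi^{k-1}(f)-\sum_{j>k}\mathcal K(\nu_j^k,\nu_j^{k-1}).\end{aligned}$$

To bound $T_0$, put $s_j=2\|\nu_j^0-\mu_j\|_{\rm var}$. By (9), (2) and Pinsker's inequality $\mathcal K(\nu_j^0,\mu_j)\geqslant s_j^2/2$,

$$T_0\leqslant\tfrac12b's-\tfrac12s'(I-K)s\leqslant\tfrac18\,b'(I-K)^{-1}b.\tag{11}$$

Now let $k\geqslant1$, and condition on $X_1^{k-1}$. Put $\alpha=\nu_k^{k-1}$. For $j>k$, put $\pi_j=\nu_j^{k-1}$, and let $\rho_j^x$ be the value of $\nu_j^k$ when $X_k=x$. Then $\pi_j=\int\rho_j^x\alpha(dx)$.

For each $x$, apply (9) to the function $f(X_1^{k-1},x,\cdot)$ of the last $N-k$ coordinates. Its $j$th linear term involves a function of $(x,x_j)$ whose second differences are bounded by $C_{k,j}$. Integrating in $x$ and using Lemma 3.1, we get

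$$\nu(T_k\mid X_1^{k-1})\leqslant\int\Big\{\sum_{j>k}\big[C_{k,j}\,w(\rho_j^x,\pi_j)-\mathcal K(\rho_j^x,\pi_j)\big]+\sum_{k<i<j}C_{i,j}d_i^xd_j^x\Big\}\alpha(dx),$$

where $d_j^x=\|\rho_j^x-\pi_j\|_{\rm var}$.

Let $K^{(k)}=(K_{i,j})_{i,j>k}$, $\ell_k=(K_{k,j})_{j>k}$, and $s_j=\max\{2d_j^x,K_{k,j}\}$. By Lemma 3.2, and because the entries of $C$ are nonnegative, the expression in braces is at most

$$\ell_k's-\tfrac12s'(I-K^{(k)})s+\kappa_m\sum_{j>k}C_{k,j}^2.$$

Maximising over $s$ gives

$$\nu(T_k)\leqslant\frac{r_k}2+\kappa_m\sum_{j>k}C_{k,j}^2,\qquad r_k=\ell_k'(I-K^{(k)})^{-1}\ell_k,\tag{12}$$

with $r_N=0$.

All the matrices $I-K^{(k)}$ are positive definite, and $K_{k,k}=0$. The Schur complement formula therefore gives $\det(I-K^{(k-1)})=(1-r_k)\det(I-K^{(k)})$, with $r_k<1$. Hence

$$\sum_kr_k\leqslant-\sum_k\log(1-r_k)=-\log\det(I-K).$$

As $\operatorname{Tr}K=0$, the theorem follows from (10), (11) and (12). $\square$

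*Proof of the corollary.* – For $|y|<1$ we have $-\log(1-y)-y\leqslant y^2/(2(1-|y|))$. Apply this to the eigenvalues of $\lambda C/4$, and bound $(I-\lambda C/4)^{-1}$ by its norm. Since $1/16+2\kappa_m=(1-m^{-2})/12$, the theorem gives

$$\log\mathbb E\exp(\lambda Z)\leqslant\frac{\lambda^2v}{2(1-\lambda\|C\|/4)},\qquad0\leqslant\lambda\|C\|<4.$$

The variance bound follows by letting $\lambda\to0$. The deviation bound is the Chernoff bound for sub-gamma variables [2, Section 2.4]. Finally, $-f$ satisfies the same hypotheses as $f$. $\square$

## Conclusion

For independent two-valued variables, bounds on the second differences and on the averaged first differences lead to an extremal problem with an exact solution, the Ising ferromagnet. The solution passes to the Gaussian limit, but it does not extend to third differences. On larger spaces a second extremal object appears: the fractional part kernel, whose variance exceeds that of the product of two signs by a factor of up to $4/3$ for the same second differences. Theorem 3.1 accounts for both with optimal constants. We have not determined the exact maximum of the Laplace transform for $m\geqslant3$, nor treated the Markov chains considered in [3].
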